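# How many split candidates does a survey random forest need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a random forest assists survey estimation, the design variables are commonly placed among its $p$ predictors, of which only $p_0$ are examined at each split. We determine how large $p_0$ must be for the forest to use a stratification variable hidden among noise variables, when $p$ and $p_0$ grow as powers of the sample size $n$. The threshold is $\max(p^{1/\kappa},p/n)$, where $\kappa$ is the ratio of the optimal sub-Gaussian variance proxy of the sampled $y$-values to their variance. Below the threshold, a typical leaf has depth $\min(n,p_0^{\kappa-1})n^{o(1)}$, and the model-assisted estimator retains an explicit fraction of the bias of the unweighted sample mean. Above it, the trees separate the strata. The estimator is then consistent under a condition on the within-stratum distributions that holds, for instance, with uniform errors. For a binary survey variable and $p\le n^{2-\varepsilon}$, the default $p_0=\sqrt p$ finds the strata if the rarer outcome makes up less than about 10.2% of the sample, and misses them if it makes up more.

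*Key words: Design consistency; End-cut preference; Informative sampling; Model-assisted estimation; Random forest; Tree depth.*

## 1 Introduction

Model-assisted estimators combine predictions of a survey variable $Y$ with a design-weighted sum of residuals. The residuals are meant to protect the estimator against a poor working model. This protection can disappear when the model fits the sample almost perfectly, and validity then depends on whether the predictions themselves reflect the design.

Regression trees for survey data were studied by Toth and Eltinge (2011) and McConville and Toth (2019), and random forests by Dagdoug, Goga and Haziza (2023). Dagdoug, Goga and Haziza (2020), hereafter DGH, let the number $p$ of auxiliary variables diverge. Assuming that the fitted partition barely alters the inclusion probabilities, they bounded the error of the forest estimator by $\mathcal O(n_0^{-1/2})$, where $n_0$ is the minimal leaf size. An et al. (2026) showed that estimators which reuse the training sample can be inconsistent, and developed cross-fitted alternatives for fixed $p$.

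Our starting point is an experiment in Section 5.2 of DGH. Under a stratified design, with the stratification variable among the predictors and $p_0=\sqrt p$, the relative bias of the forest estimator rose to about 10% as predictors were added. It was much smaller with $p_0=p$. We ask where the transition between these two behaviours lies.

A given variable is a candidate about once in $p/p_0$ splits, so the answer depends on how many splits a tree can make on noise before it runs out of data. Logarithmic depth would require $p_0$ to be nearly as large as $p$. However, CART tends to cut noise variables near their extremes (Breiman et al., 1984), and Ishwaran (2015) argued that this saves observations for later, useful splits. The location of such cuts has been quantified by Cattaneo, Klusowski and Tian (2022), Cattaneo, Klusowski and Yu (2025) and Xu, Cai and Tan (2026). The high-dimensional risk bounds of Klusowski and Tian (2024) concern trees of at most logarithmic depth, and Mei et al. (2026) analyze random candidates under a population version of CART. To our knowledge, neither the depth exponent of empirical CART on many noise variables nor the resulting threshold for $p_0$ has been obtained.

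We obtain both. They rest on a comparison between cuts that remove about $\log n$ units and cuts that remove many more. The same comparison governs the largest standardized increment of a random walk, where the role of the variance proxy is known (Kabluchko and Wang, 2014). The additional difficulty in a tree is that polynomially many successive splits reuse the same variables.

Section 2 describes the design and the forest. Section 3 states the results and gives examples, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 The setup

A population $U$ of size $N$ consists of two strata $U_0,U_1$, of sizes $N^{(0)},N^{(1)}$. The sample $S$, of size $n$, is the union of independent simple random samples without replacement of sizes $n^{(0)},n^{(1)}$. Thus $\pi_i=n^{(h)}/N^{(h)}$ for $i\in U_h$. The target is $t_y=\sum_{i\in U}y_i$. The vector $\mathbf x_i\in\mathbb R^p$ is known for all $i\in U$, and its first component $X_1$ is the stratum label.

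Each of $B\ge1$ trees is grown as follows.

1. A training set $D$ of $\lceil\rho n\rceil$ units is drawn from $S$ by simple random sampling without replacement, where $\rho\in(0,1]$ is fixed.
2. At each node with $m\ge2n_0$ training units, an ordered list of $p_0$ distinct variables is drawn uniformly at random. A listed variable offers every cut that leaves $k$ units on the left, with $n_0\le k\le m-n_0$. The threshold is placed midway between two consecutive distinct values.
3. The node is split at the offered cut with the largest CART gain
$$g=\frac{k(m-k)}m(\bar y_{\rm left}-\bar y_{\rm right})^2.$$
Ties go to the earliest variable in the list, then to the smallest $k$.
4. A node with fewer than $2n_0$ units is a leaf. Its prediction is the mean of its $y$-values, weighted by $\pi_i^{-1}$.

This is the procedure of DGH, with subsampling in place of the bootstrap as in Dagdoug et al. (2023). All results and proofs hold equally for unweighted leaf means. With $\widehat f_{rf}$ the average of the $B$ trees, the estimator is
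$$\widehat t_{rf}=\sum_{i\in U}\widehat f_{rf}(\mathbf x_i)+\sum_{i\in S}\frac{y_i-\widehat f_{rf}(\mathbf x_i)}{\pi_i}.$$

## 3 The threshold in a high-dimensional setting

We consider a sequence of populations with $n\to\infty$, under three assumptions.

**(H1)** $N^{(h)}/N\to W_h$, $n^{(h)}/n\to q_h$ and $n/N\to\pi$, with all limits in $(0,1)$.

**(H2)** The $y_i$ are independent, with a fixed distribution $F_h$ on $[0,1]$ in stratum $h$. The means $\mu_0$ and $\mu_1$ differ. The noise values $x_{ij}$, $j\ge2$, are independent, uniform on $(0,1)$ and independent of the $y_i$.

**(H3)** $p=n^{a+o(1)}$ and $p_0=n^{b+o(1)}$ with $0<b<a$, and $1\le n_0=o(\log n)$.

The limiting distribution of the sampled $y$-values is $F=q_0F_0+q_1F_1$. For a distribution $G$ on $[0,1]$ with variance $\sigma^2(G)>0$, define
$$s^2(G)=\sup_{\lambda\ne0}\frac2{\lambda^2}\log\mathbb E_G\,e^{\lambda(Y-\mathbb E_GY)},\qquad\kappa(G)=\frac{s^2(G)}{\sigma^2(G)}\ge1.$$
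For a point mass, set $\kappa=1$. Finally, let
$$d(G)=\min\{1,(\kappa(G)-1)b\},\qquad b^*(G)=\max\{a/\kappa(G),\,a-1\}.$$
The differences $b-b^*(G)$ and $d(G)-(a-b)$ have the same sign.

Probabilities and expectations refer jointly to the model, the design and the randomization of the forest. By Markov's inequality, each convergence in mean below implies the corresponding convergence in design mean, in probability over populations.

### 3.1 When the trees find the strata

**Result 3.1.** *Assume (H1)–(H3). Follow a new unit from either stratum down one tree.*

*(i) If $b<b^*(F)$, its leaf has depth $n^{d(F)+o_{\rm p}(1)}$. With probability tending to one, $X_1$ is never a candidate along its path.*

*(ii) If $b>b^*(F)$, then with probability tending to one its path contains a split on $X_1$, at a node that still holds all but $o(n)$ training units.*

The mechanism is as follows. Among $p_0$ noise variables, the best cut has gain about $2s^2\log p_0$, and cuts that remove only a few units attain this level. A balanced cut on a given variable has Gaussian tails, so it reaches this level with probability about $p_0^{-\kappa}$. The tree therefore peels off small groups for about $p_0^{\kappa-1}$ steps before a balanced cut wins, unless it exhausts the sample first. The strata are found when this phase lasts longer than $p/p_0$ steps.

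### 3.2 Consistency of the forest estimator

Let $\operatorname{diam}(G)$ be the diameter of the support of $G$.

**Result 3.2.** *Assume (H1)–(H3). The following statements hold for any sequence $B\ge1$.*

*(i) If $b<b^*(F)$, then*
$$\mathbb E\left|\frac{\widehat t_{rf}-t_y}N-\rho\,(q_1-W_1)(\mu_1-\mu_0)\right|\to0.$$

*(ii) If $b>b^*(F)$, then*
$$\limsup\ \mathbb E\left|\frac{\widehat t_{rf}-t_y}N\right|\le\rho\sum_{h:\ b\ge b^*(F_h)}W_h\operatorname{diam}(F_h).$$
*In particular, $\widehat t_{rf}$ is consistent if $b<b^*(F_h)$ for both strata.*

The product $(q_1-W_1)(\mu_1-\mu_0)$ is the limiting bias of the unweighted sample mean. Below the threshold, the estimator keeps a fraction $\rho$ of this bias, although both the leaf means and the residuals are design-weighted. The same limit holds when $n_0\to\infty$ with $n_0=o(\log n)$. Hence the assumption on the partition behind the $\mathcal O(n_0^{-1/2})$ bound of DGH cannot be dropped, even for stratified simple random sampling.

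If $\kappa(F_h)=1$, then $b^*(F_h)=a>b$. This covers point masses, uniform distributions, symmetric two-point distributions and their convolutions.

**Corollary 3.1.** *Assume (H1)–(H3), $\kappa(F_0)=\kappa(F_1)=1$, $q_1\ne W_1$ and $b\ne b^*(F)$. Then $\widehat t_{rf}$ is consistent if and only if $b>b^*(F)$. With $p_0=\lfloor\sqrt p\rfloor$, it is consistent when $\kappa(F)>2$ and $a<2$, and inconsistent when $\kappa(F)<2$ or $a>2$.*

### 3.3 Two examples

*A binary survey variable.* If $F$ is Bernoulli with parameter $r$, the known value of its variance proxy (Buldygin and Moskvichova, 2013) gives
$$\kappa(F)=\frac{\sinh\lambda}\lambda,\qquad\lambda=\log\frac{1-r}r.$$
This exceeds 2 exactly when $\min(r,1-r)<0.1018\ldots$ For $a<2$, the default forest therefore finds the strata for rare outcomes and misses them for common ones. In the second case it is inconsistent whenever $q_1\ne W_1$.

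*The effect of the allocation.* Let $y_i=\mu_h+\epsilon_i$, with errors uniform on a sufficiently short interval, and let $W_1=0.3$ and $\pi=0.1$. Equal allocation gives $\kappa(F)=1$, so the limiting error is $0.2\rho(\mu_1-\mu_0)$ for every $b<a$. The allocation $q_1=0.05$ gives $\kappa(F)$ close to 3.2, and the default forest is consistent for every $a<2$. Here the allocation that is further from proportional removes the bias.

## 4 Final remarks

Listing a design variable among the predictors does not ensure that a forest uses it. Whether it does depends on the shape of the sample distribution of $Y$, so one choice of $p_0$ can succeed for one survey item and fail for another. This supports the advice of DGH to make design variables compulsory candidates.

Result 3.1 settles the question for all bounded distributions, except at $b=b^*(F)$. Result 3.2 leaves a further case open. If $b>b^*(F)$ and $b\ge b^*(F_h)$ for some $h$, the strata are separated, but we only bound the error arising within stratum $h$. This case includes rare binary outcomes that are not determined by the stratum.

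We do not treat the bootstrap, unbounded responses or dependent noise variables. The thresholds also ignore factors $n^{o(1)}$, so they are not numerical predictions for samples as small as that of DGH.

## References

An, Z., Dagdoug, M., Haziza, D. and Tillé, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.

Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.

Buldygin, V. and Moskvichova, K. (2013). The sub-Gaussian norm of a binary random variable. *Theory Probab. Math. Statist.*, 86.

Cattaneo, M., Klusowski, J. and Tian, P. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

Cattaneo, M., Klusowski, J. and Yu, R. (2025). Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381.

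Dagdoug, M., Goga, C. and Haziza, D. (2020). Model-assisted estimation in high-dimensional settings for survey data. arXiv:2012.07385.

Dagdoug, M., Goga, C. and Haziza, D. (2023). Model-assisted estimation through random forests in finite population sampling. *J. Amer. Statist. Assoc.*, 118.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58.

Ishwaran, H. (2015). The effect of splitting on random forests. *Machine Learning*, 99.

Kabluchko, Z. and Wang, Y. (2014). Limiting distribution for the maximal standardized increment of a random walk. *Stochastic Process. Appl.*, 124.

Klusowski, J. and Tian, P. (2024). Large scale prediction with decision trees. *J. Amer. Statist. Assoc.*, 119.

McConville, K. and Toth, D. (2019). Automated selection of post-strata using a model-assisted regression tree estimator. *Scand. J. Statist.*, 46.

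Mei, T., Fan, Y., Leng, M. and Lv, J. (2026). CART random forests as sequential allocation over random opportunity sets. arXiv:2605.26675.

Serfling, R. (1974). Probability inequalities for the sum in sampling without replacement. *Ann. Statist.*, 2.

Stout, W. (1974). *Almost Sure Convergence*. Academic Press.

Toth, D. and Eltinge, J. (2011). Building consistent regression trees from complex sample data. *J. Amer. Statist. Assoc.*, 106.

Xu, Z., Cai, Y. and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

## Appendix

Write
$$\ell=\log n,\qquad K=\lceil\ell^3\rceil,\qquad\Lambda=\ell^5,\qquad Q=p/p_0,\qquad k^*=\min(k,m-k).$$
"Whp" means with probability tending to one. An event is *negligible* if its probability is $\mathcal O(n^{-r})$ for every $r$. The symbol $\widetilde{\mathcal O}$ hides powers of $\ell$.

Until the last step, we study one tree conditionally on $S$, $D$ and $(y_i)_{i\in D}$. By the law of large numbers, we may assume that the stratum shares in $D$ tend to $q_h$, and that the empirical distributions in $D\cap U_h$ tend to $F_h$ in Kolmogorov distance.

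### Gains under a random order

Put $m\le n$ numbers from $[0,1]$ in uniformly random order, and let $Z_k$ be the sum of the first $k$ deviations from their mean. The gain of the $k$th cut is $g_k=mZ_k^2/\{k(m-k)\}$. It satisfies $Z_k^2/k^*\le g_k\le2Z_k^2/k^*$ and $g_k\le k^*$.

The sequence $Z_k/(m-k)$ is a martingale (Serfling, 1974). For $k\le m/2$, its increments have conditional range at most $2/m$. The maximal Azuma–Hoeffding inequality gives
$$\mathbb P\Big(\max_{k\le r}|Z_k|\ge z\Big)\le2e^{-z^2/(2r)},\qquad r\le m/2.\tag{1}$$
Applying (1) on dyadic blocks from both ends yields
$$\mathbb P\Big(\max_kg_k\ge z\Big)=\mathcal O(\ell e^{-z/8}).\tag{2}$$

**Lemma 1.** *Suppose that $m\ge n^c$ for some $c>0$, and that the empirical distribution tends in Kolmogorov distance to a nondegenerate $G$. Write $s^2=s^2(G)$ and $\sigma^2=\sigma^2(G)$. For fixed $u>0$:*

*(a) $\mathbb P(\max_kg_k\ge2u\ell)\le n^{-u/s^2+o(1)}$.*

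*(b) $\mathbb P(\max_{n_0\le k\le K}g_k\ge2u\ell)\ge n^{-u/s^2-o(1)}$.*

*(c) $\mathbb P(\max_{k^*>K}g_k\ge2u\ell)\le n^{-u/\sigma^2+o(1)}$.*

*(d) With probability at least $n^{-u/\sigma^2-o(1)}$, the gain $g_{\lfloor m/2\rfloor}$ is at least $2u\ell$ and exceeds every $g_k$ with $k^*<m/4$.*

*Proof.* (c) Generate the order from independent uniform variables $V_i$. For $K\le r\le m/2$, put
$$\widetilde Z_r=\sum_i(y_i-\bar y)\big(\mathbf 1\{V_i\le r/m\}-r/m\big).$$
This equals $Z_R$, where $R$ is binomial with mean $r$. Let $\eta=\ell^{-1/2}$. The event $|R-r|>\eta r$ is negligible. By (1) and exchangeability, so is the event $\max_{|k-r|\le\eta r}|Z_k-Z_r|>\eta^{1/4}\sqrt{r\ell}$. Outside these events,
$$Z_k=\widetilde Z_r+o(\sqrt{r\ell})\quad\text{for all }|k-r|\le\eta r.\tag{3}$$

We use Kolmogorov's exponential bounds (Stout, 1974, Theorem 5.2.2). A sum of independent centred variables bounded by one, with variance $v$, exceeds $z\sqrt v$ with probability $e^{-(1+o(1))z^2/2}$ when $z\to\infty$ and $z^2=o(v)$. For $\widetilde Z_r$ we have $v=(\sigma^2+o(1))r(m-r)/m\gg\ell$. Since $\widetilde{\mathcal O}(1)$ windows as in (3) cover $K<k\le m/2$, part (c) follows by symmetry.

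(d) Take $r=\lfloor m/2\rfloor$. The same estimates give $\mathbb P(g_r\ge2u\ell)\ge n^{-u/\sigma^2-o(1)}$. Condition on the set of the first $r$ values. For $k<m/4$ we have $Z_k=(k/r)Z_r+Z_k'$, where $Z'_k$ is the centred partial sum within the first half. Thus, for large $n$,
$$\sqrt{g_k}\le0.6\sqrt{g_r}+2|Z_k'|/\sqrt k.$$
By (2), the last term is uniformly $o(\sqrt\ell)$ with conditional probability tending to one. The other end is treated in the same way.

(a) The convex comparison of Hoeffding (1963, Theorem 4) gives $\mathbb Ee^{\lambda Z_k}\le e^{ks_m^2\lambda^2/2}$, where $s_m^2$ is the proxy of the empirical distribution. The function maximized in the definition of $s_m^2$ converges locally uniformly and is bounded by $2/|\lambda|$, so $s_m^2\to s^2$. Chernoff's bound now handles the $2K$ cuts with $k^*\le K$. Part (c) handles the others, because $\sigma^2\le s^2$.

(b) Let $I$ be the Cramér rate function of the centred distribution $G$, and fix $0<v<s^2$. By Legendre duality, there is $z\ne0$ with $I(z)<z^2/(2v)$. For small $\varepsilon>0$, take $k=\lceil2u\ell/(|z|-3\varepsilon)^2\rceil$, which lies in $[n_0,K]$ for large $n$. By Cramér's theorem, $k$ independent draws from $G$ have centred mean within $\varepsilon$ of $z$ with probability at least $e^{-kI(z)-o(k)}$.

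Partition $[0,1]$ into finitely many intervals of length at most $\varepsilon$. Under the random order, each sequence of $k$ intervals has at least $(1-o(1))^k$ times its probability under independent draws. Hence $|Z_k/k-z|\le3\varepsilon$, and so $g_k\ge2u\ell$, with probability at least $n^{-u/v}$ for small $\varepsilon$ and large $n$. Let $v\uparrow s^2$. ∎

### Variables that are used repeatedly

A *probe* is either a new unit from a specified stratum or a uniformly chosen unit of $D$. Let $A_t$ be the set of training units in its node after $t$ splits, and let $m_t=|A_t|$. The lists $L_0,L_1,\ldots$ on its path, extended beyond the leaf, are independent of one another, of the data and of the probe. The first time $\tau$ at which $X_1$ is listed is geometric with parameter $1/Q$.

A noise variable is *fresh* at time $t$ if it is listed then for the first time. Fix a large constant $C$. There is $c>0$ such that, outside a negligible event:

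**(L)** Up to time $CQ$, each list contains at least $cp_0+1$ fresh variables, and no variable is listed more than $\ell^2$ times.

Indeed, the number of listings of a variable is binomial with bounded mean. Each variable remains unlisted with probability at least $e^{-2C}$, and the indicators of these events are negatively associated. Chernoff bounds for their sum, and then for the hypergeometric number of fresh candidates, give (L).

Fix a noise variable $j$. A *script* $\omega$ is a finite set of instructions at distinct times, each of the form "at time $t$, keep only the $k$ lowest (or highest) units in the order of $X_j$". The scripted path $A_t^\omega$ obeys these instructions, and stops if one is impossible. At all other times, it follows the probe through the best split with $j$ struck from the list. Two facts hold.

**(S1)** If $\omega$ records the actual splits on $X_j$ before time $t$, the scripted and actual paths agree up to time $t$.

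**(S2)** Fix $\omega$. Condition on the lists, the identity of the probe, all variables other than $j$, the scripted sets up to time $t$, and the $X_j$-values discarded by earlier instructions. Then $(x_{ij})_{i\in A_t^\omega}$ are independent and uniform on $(\alpha,\beta)$. Here $\alpha$ is the largest value discarded from below, or 0 if there is none, and $\beta$ is defined symmetrically.

Both follow by induction on $t$. For (S2), an ordinary step does not look at $X_j$, while an instruction reveals only extreme order statistics and the units that carry them.

For a split with $k$ units on the left, let $f_t$ be the probability that the probe goes left, given the tree and its path so far. For a training probe, $f_t=k/m_t$. For a new probe and a noise split, it is the fraction of the node's side that lies to the left of the threshold. Let $\Delta_t\phi$ be the left mean of $\phi(y)$ minus the right mean.

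**Lemma 2.** *Fix a measurable $\phi:[0,1]\to[0,1]$. Outside a negligible event, every noise split at a time $t\le CQ$ satisfies*
$$|\Delta_t\phi|\le\Lambda/\sqrt{k^*},\qquad|f_t-k/m_t|\le\Lambda\sqrt{k^*}/m_t.$$

*Proof.* Given lists satisfying (L), each variable has at most $(2n+1)^{\ell^2}=e^{\mathcal O(\ell^3)}$ relevant scripts. By (S1), it suffices to obtain a failure probability of at most $e^{-c'\ell^4}$, with $c'>0$, for each variable, script and time.

The first bound follows from (S2) and (2), applied to the values $\phi(y_i)$ with $z=\ell^4$.

For the second, rescale $(\alpha,\beta)$ to $(0,1)$. By Bernstein's inequality, with the required probability every order statistic satisfies $|V_{(i)}-i/m_t|\le\ell^4\sqrt{i^*+1}/m_t$. The actual side $(\alpha',\beta')$ of the node satisfies $0\le\alpha'\le V_{(1)}$ and $V_{(m_t)}\le\beta'\le1$. Finally, for a new probe, $f_t$ differs from $(V_{(k)}+V_{(k+1)})/2$ by at most $\alpha'+1-\beta'$. ∎

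Given the tree, the change in the node mean of $\phi(y)$ at time $t$ has conditional mean $(f_t-k/m_t)\Delta_t\phi$, which we call the *drift*. Its conditional variance is $f_t(1-f_t)(\Delta_t\phi)^2$. Under the bounds of Lemma 2,
$$|\text{drift}|\le\Lambda^2/m_t,\qquad\text{conditional variance}\le2\Lambda^3/m_t.\tag{4}$$

### Proof of Result 3.1

**Lemma 3.** *Let $0<\varepsilon<d(F)$ and $T\le\min(CQ,n^{d(F)-\varepsilon})$. There are constants $u>0$ and $w$ such that the following holds whp for either probe. Every split before time $\min(T,\tau)$ has gain at least $2u\ell$ and discards at most $K$ units from the probe's node. No variable is split $w$ times in this period.*

*Proof.* With $s^2$ and $\sigma^2$ those of $F$, choose
$$\sigma^2\{b+d(F)-\varepsilon\}<u<s^2b$$
and an integer $w>4a/u$. Until the first violation, the node misses at most $TK=o(n)$ units of $D$. Lemma 1 applies uniformly to such sets, with $G=F$. Under (L), each variable has $\widetilde{\mathcal O}(1)$ scripts made of at most $w$ instructions, placed at its listing times and each discarding at most $K$ units.

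There are four possibilities for the first violation.

- The gain is below $2u\ell$. By Lemma 1(b) for the fresh variables, this has probability at most $T\exp(-cp_0n^{-u/s^2-o(1)})$.
- The gain is at least $2u\ell$, but $k^*>K$. Sum over times, listed variables and scripts. By (S1), (S2) and Lemma 1(c), the probability is at most $Tp_0n^{-u/\sigma^2+o(1)}$.
- We have $k^*\le K$ and the probe enters the smaller child. By Lemma 2, this has probability $\widetilde{\mathcal O}(T/n)$.
- A variable makes its $w$th split, with none of the preceding violations. Apply (S2) and (2) successively to the $w$ instructions of its script. The probability is $\widetilde{\mathcal O}(pn^{-uw/4})$.

All four bounds tend to zero. ∎

*Proof of Result 3.1(ii).* Here $a-b<d(F)$, so Lemma 3 applies with $T=CQ$. On $\{\tau<CQ\}$, the node at time $\tau$ whp misses at most $CQK$ training units. The gain of $X_1$ is then of order $n$, because $\mu_0\ne\mu_1$. By Lemma 2, a noise split has gain at most $\Lambda^2$, so $X_1$ wins. Since $\mathbb P(\tau\ge CQ)\to e^{-C}$, we conclude by letting $C\to\infty$. The argument applies to both probes. ∎

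The remaining lemmas treat two settings at once.

**Setting I.** Here $b<b^*(F)$. Put $G=F$ and $t_0=0$, and kill the path at time $\tau$. Either probe is allowed.

**Setting II.** Here $b^*(F)<b<b^*(F_h)$, the distribution $F_h$ is nondegenerate, and the probe is a new unit of stratum $h$. Put $G=F_h$ and $t_0=\tau+1$. With $u,w$ from Lemma 3, modify the rules up to time $\tau$ as follows.

- Before $\tau$, a variable offers only cuts with $k^*\le K$ and gain at least $2u\ell$. It offers none once it has been split $w$ times.
- The path is killed if, before $\tau$, no cut is offered, the probe enters the smaller child, or time $CQ/2$ is reached.
- At time $\tau$, the split is made on $X_1$.

By the preceding proof, this path survives to $t_0$ and equals the actual path, except with probability $e^{-C/2}+o(1)$. Facts (S1) and (S2) and Lemma 2 hold with the same proofs when scripted paths also follow the modified rules.

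In both settings, the empirical distribution in $A_{t_0}$ tends to $G$, and $d:=d(G)<a-b$.

**Lemma 4.** *For every $\varepsilon>0$, whp the path has ended or been killed before time $t_0+n^{d+\varepsilon}$.*

*Proof.* The case $d=1$ is trivial, so let $d=(\kappa(G)-1)b$. Take $\varepsilon$ with $d+2\varepsilon<a-b$, and put $T=\lceil n^{d+\varepsilon}\rceil$ and $M=n^{d+2\varepsilon}$. We show that whp the path cannot make $T$ splits from time $t_0$ at nodes of size at least $M$. Fewer than $M$ splits can follow, so the lemma holds with $3\varepsilon$ in place of $\varepsilon$.

We have $T\Lambda^3/M\to0$. Apply (4) and Doob's inequality to the indicators of finitely many half-lines, stopping at the first failure of the bounds in Lemma 2. Refining the half-lines gives a sequence $\eta_n\to0$ such that, whp, all nodes of size at least $M$ in this period are within Kolmogorov distance $\eta_n$ of $G$. Call a set *regular* if it meets these size and distance conditions.

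With $s^2$ and $\sigma^2$ those of $G$, choose $v$ with $s^2b<v<s^2b+\sigma^2\varepsilon/2$. Call time $t$ *clean* if $L_t$ contains no previously split variable, and no non-fresh candidate has a gain of at least $2v\ell$.

At most $CQ$ variables have been split. The first requirement therefore has conditional probability at least $e^{-2C}$, and whp it holds at $e^{-2C}T/2$ or more of the $T$ times. Next, count the pairs $(t,j)$ such that $A_t$ is regular, $j\in L_t$ has not been split before, and $j$ has a gain of at least $2v\ell$. By the empty script and Lemma 1(a), their expected number is at most $Tp_0n^{-v/s^2+o(1)}=o(T)$. So, outside an event of probability $o(1)$, a path with $T$ regular nodes has at least $e^{-2C}T/4$ clean times.

Condition on the identity of the probe, on $L_0,\ldots,L_t$ and on the values of all variables listed before $t$. This determines whether $t$ is clean and $A_t$ is regular, and it leaves the fresh variables independent. Suppose that both hold and that there are at least $cp_0$ fresh variables. Consider the event that one of them satisfies Lemma 1(d) at level $v$, while all the others stay below $2v\ell$. Its conditional probability is at least
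$$cp_0\,n^{-v/\sigma^2-o(1)}\big(1-p_0n^{-v/s^2+o(1)}\big)\ge n^{-d-\varepsilon/2}.$$
On this event, both children have at most $3m_t/4$ units.

By comparison with a binomial variable, $e^{-2C}T/4$ clean regular times whp produce at least $n^{\varepsilon/3}$ such splits. A path contains at most $\ell/\log(4/3)$ of them, which proves the claim. ∎

*Proof of Result 3.1(i).* For small $\varepsilon$, whp $\tau>n^{d(F)+\varepsilon}$. Lemma 4 in Setting I gives the upper bound on the depth and shows that the path ends before $\tau$. Lemma 3 gives the lower bound when $d(F)>0$, and the bound is trivial otherwise. ∎

### Proof of Result 3.2

We need the mean prediction for a new unit. It is not automatically close to the training mean, since $f_t\ne k/m_t$ and the discrepancies could accumulate along a deep path.

In either setting, fix $T=\lceil n^{d+\varepsilon}\rceil$ and $M=n^{d+2\varepsilon}$, with $d+2\varepsilon<a-b$. Sums over $t$ below run over the splits made at times $t_0\le t<t_0+T$. Let $\zeta_{k,m}$ be the midpoint of the $k$th and $(k+1)$th order statistics of $m$ independent uniform variables. The moments of the beta distribution give
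$$\mathbb E\zeta_{k,m}=\frac{k+1/2}{m+1},\qquad\chi(k,m):=\mathbb E|\zeta_{k,m}-k/m|\le\frac{2\sqrt{k^*}}m.\tag{5}$$

**Lemma 5.** *For a new probe, let $e_t$ be either*
$$f_t-\frac{k+1/2}{m_t+1}\qquad\text{or}\qquad|f_t-k/m_t|-\chi(k,m_t).$$
*Let $H_t$ be a uniformly bounded function of $L_0,\ldots,L_t$, of $A_0,\ldots,A_t$ and of the two children of $A_t$. Suppose that $H_t=\mathcal O(\Lambda/\sqrt{k^*})$ for all $t$, outside a negligible event. Then $\mathbb E\sum_tH_te_t\to0$.*

*Proof.* All sums below have polynomially many bounded terms, so negligible events may be ignored. Set $H_t=0$ whenever its bound fails. By Lemma 2, $H_te_t=\widetilde{\mathcal O}(1/m_t)$. Nodes of size at least $M$ contribute $\widetilde{\mathcal O}(T/M)=o(1)$, so we set $H_t=0$ there too.

On any path, call $t\in[t_0,t_0+T)$ *active* if the path reaches time $t$ with a node size in $[2n_0,M)$. Sizes strictly decrease, so the reciprocal sizes at active times sum to at most $\ell$.

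*Reduction to repeated selections.* For each noise variable $j$, consider its path $A_t^\varnothing$ under the empty script. Let $E_{jt}$ be the event that $j\in L_t$ and that $j$ would be selected at $A_t^\varnothing$ if it were restored to the list. Let $\xi_{jt}$ be the value of $H_te_t$ for this cut, with its threshold in place of $f_t$.

Order statistics are independent of ranks, so (S2) and (5) give $\mathbb E(\xi_{jt}\mathbf 1_{E_{jt}})=0$. As in Lemma 2, $\xi_{jt}=\widetilde{\mathcal O}(1/|A_t^\varnothing|)$ outside a negligible event. The first occurrence of $E_{jt}$ is exactly the first actual split on $j$, and there $\xi_{jt}=H_te_t$. Therefore
$$\Big|\mathbb E\sum_tH_te_t\Big|\le\widetilde{\mathcal O}(\Sigma_1+\Sigma_2)+o(1),$$
where, summing over the active times of the respective paths,
$$\Sigma_1=\mathbb E\sum_t\frac{\mathbf 1\{\text{the variable split at }t\text{ was split before}\}}{m_t},\qquad
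\Sigma_2=\sum_j\mathbb E\sum_t\frac{\mathbf 1\{E_{jt}\cap\bigcup_{t'<t}E_{jt'}\}}{|A_t^\varnothing|}.$$

*An exchangeability bound.* Fix $j$ and a script $\omega$. Let $\mathcal B_t$ be the event that $j$ is listed at time $t$ with at least $cp_0$ other fresh variables, and beats all of them on $A_t^\omega$. Let $\mathcal G_t$ be generated by the earlier lists, the previously listed variables other than $j$, and the scripted sets up to time $t$.

Given $\mathcal G_t$ and the unordered list, the orderings and list positions of $j$ and of the fresh variables are exchangeable. Thus, at active times, $\mathbb P(\mathcal B_t\mid\mathcal G_t)\le(p_0/p)/(cp_0)$. If events $\Omega_t\in\mathcal G_t$ are all contained in an event $\Omega$, it follows that
$$\mathbb E\sum_{t\ \rm active}\frac{\mathbf 1_{\Omega_t\cap\mathcal B_t}}{|A_t^\omega|}\le\frac{\ell\,\mathbb P(\Omega)}{cp}.\tag{6}$$

*Earlier selections at or after $t_0$.* At most $T$ variables have been split since $t_0$. The conditional probability that one of them is listed is at most $T/Q$, so this part of $\Sigma_1$ is at most $\ell T/Q$.

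For $\Sigma_2$, use (6) with $\Omega_t$ the event that $j$ was listed in $[t_0,t)$, and $\Omega$ the event that it is listed in $[t_0,t_0+T)$. Since $\mathbb P(\Omega)\le T/Q$, summing over $j$ gives $\mathcal O(\ell T/Q)$. This completes Setting I.

*Earlier selections before $\tau$, in Setting II.* In the remaining part of $\Sigma_1$, the earlier splits on $j$ form a nonempty script. Under (L), it is one of $\widetilde{\mathcal O}(1)$ possibilities determined by the lists before $\tau$. Its first cut has gain at least $2u\ell$, which has probability $\widetilde{\mathcal O}(n^{-u/4})$ by (2). Use these two requirements as $\Omega$ in (6), and sum over scripts and over $j$. The contribution is $\widetilde{\mathcal O}(n^{-u/4})$.

For $\Sigma_2$, condition on the lists, the other variables and the order of $X_j$ within $A_t^\varnothing$. This determines $E_{jt}$. Let $t'<\tau$ be one of the at most $\ell^2$ listing times of $j$. The set of positions occupied by $A_t^\varnothing$ in the ordering of $A_{t'}^\varnothing$, and the order of the other units, are independent of the conditioning. The event $E_{jt'}$ can occur in two ways.

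- A unit of $A_t^\varnothing$ is among the $2K$ extreme units of $A_{t'}^\varnothing$. This has probability $\mathcal O(KM/n)$, because $|A_{t'}^\varnothing|\ge|D|/2$.
- No such unit is extreme, and a cut with $k^*\le K$ has gain at least $2u\ell$. This event does not depend on the order within $A_t^\varnothing$, so it has probability $\widetilde{\mathcal O}(n^{-u/4})$ by (2).

Applying (6) with the sure event gives a contribution of $\widetilde{\mathcal O}(M/n+n^{-u/4})$. In Setting II, $d+2\varepsilon<a-b<1$. Every contribution is therefore bounded by a negative power of $n$. ∎

Fix $\delta\in(0,1)$. Let $\theta$ be the first time $t\ge t_0$ at which the variance of the $y$-values in $A_t$ is at most $\delta$.

**Lemma 6.** *There is $c_\delta>0$ such that the following holds whp, unless the path is killed before $t_0+T$. The time $\theta$ is reached before $t_0+T$, and every split at a time in $[t_0,\theta)$ has gain at least $c_\delta\ell$.*

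*Proof.* Choose $\gamma>0$ such that $(\delta/8)^{\gamma\ell+1}\ge p_0^{-1/2}$ for large $n$. Put $\nu=\delta^3/128$ and $\gamma'=\gamma\nu^{1+\nu^{-1/2}}$. Consider a node with variance above $\delta$ and size $m\ge\gamma'\ell$.

The mean of $(y_i-\bar y)_+$ exceeds $\delta/2$, so at least $\delta m/4$ units have $y_i\ge\bar y+\delta/4$. Let $k=\lceil\min(\delta m/8,\gamma\ell)\rceil$, which is an admissible cut because $n_0=o(\ell)$. A fresh variable puts such units in its first $k$ positions with probability at least $(\delta/8)^k\ge p_0^{-1/2}$. Hence, outside a negligible event, the selected gain satisfies
$$g\ge k\delta^2/16\ge\nu\min(m,\gamma\ell).\tag{7}$$
Since $g\le k^*$, the right side of (7) also bounds the size of each child from below.

Suppose in addition that $m\le\gamma\ell$. A bipartition with the largest gain among all bipartitions is admissible, by (7). Each fresh variable offers it with probability at least $2^{-m}\ge p_0^{-1/2}$. Outside a negligible event, the selected split is therefore optimal among all bipartitions.

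In an optimal bipartition, each value is at least as close to its own child's mean as to the other. Otherwise, moving it would reduce the sum of squares. The range of $y$ in either child is thus smaller than in the parent by at least
$$|\bar y_{\rm left}-\bar y_{\rm right}|/2\ge\sqrt{g/m}\ge\sqrt\nu.$$
There are consequently at most $\nu^{-1/2}$ such splits on the path.

By (7) and induction, all sizes up to time $\theta$ are at least $\gamma'\ell$, and all gains before $\theta$ are at least $\nu\gamma'\ell$. In particular, the path cannot end before $\theta$. Lemma 4 completes the proof. ∎

We now prove Result 3.2. For one tree $\widehat f$, let $\bar f_h$ be its mean prediction for a new unit of stratum $h$, given the tree. Let $r_h$ be the mean of $y_i-\widehat f(\mathbf x_i)$ over $D\cap U_h$. The design weights lie between two positive constants. So for every leaf $A$ and every real $z$, the prediction on $A$ satisfies
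$$(\widehat f-z)^2=\mathcal O\Big(|A|^{-1}\sum_{i\in A}(y_i-z)^2\Big).\tag{8}$$

**Step 1: $r_h\to0$ in probability.** Suppose that $b>b^*(F)$. By the proof of Result 3.1(ii) for a training probe, all but $o_{\rm p}(n)$ training units lie in leaves contained in one stratum. The residuals in each such leaf sum to zero.

Suppose that $b<b^*(F)$, and apply Lemma 6 to a training probe. Given the tree and $A_\theta$, the expected variance within its leaf is at most $\delta$. By (8), the expected mean squared residual is $\mathcal O(\delta)+o(1)$. Let $\delta\to0$.

**Step 2: in Settings I and II, $\bar f_h$ tends in probability to the mean of $G$.** Take a new probe, and write $A^-,A^+$ for the children of $A_t$. For any function of the form $\Phi(A)=J(A)/(|A|+1/2)$,
$$f_t\Phi(A^-)+(1-f_t)\Phi(A^+)=\frac{J(A^-)+J(A^+)}{m_t+1}+\Big(f_t-\frac{k+1/2}{m_t+1}\Big)\{\Phi(A^-)-\Phi(A^+)\}.\tag{9}$$
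The left side is the conditional mean of $\Phi(A_{t+1})$. For both choices of $J$ below, Lemma 2 with $\phi(y)=y$ and $\phi(y)=y^2$ gives $\Phi(A^-)-\Phi(A^+)=\mathcal O(\Lambda/\sqrt{k^*})$. By Lemma 5, the last terms of (9) then have total expectation $o(1)$.

First, let $J(A)$ be the sum of squared deviations from the mean of $A$. Then $J(A^-)+J(A^+)=J(A_t)-g_{(t)}$, where $g_{(t)}$ is the selected gain. Summing (9) gives
$$\mathbb E\sum_t\frac{g_{(t)}}{m_t+1}\le\frac14+o(1).\tag{10}$$
Now apply Lemma 5 with its second choice of $e_t$ and with $H_t=|\Delta_ty|\,\mathbf 1\{g_{(t)}\ge c_\delta\ell\}$. By (5), (10) and $k^*(\Delta_ty)^2\le2g_{(t)}$,
$$\mathbb E\sum_tH_t|f_t-k/m_t|\le\frac{2\sqrt2}{\sqrt{c_\delta\ell}}\,\mathbb E\sum_t\frac{g_{(t)}}{m_t}+o(1)\to0.\tag{11}$$

Second, let $\bar y_t$ be the mean of $A_t$. From time $\theta$ onward, take $J(A)=\sum_{i\in A}(y_i-\bar y_\theta)^2$. This function is additive and $\Phi(A_\theta)\le\delta$. Summing (9) shows that the final value of $\Phi$, counted on paths that reach $\theta$ before $t_0+T$, has expectation at most $\delta+o(1)$.

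Return to the actual path, and replace $t_0$ or $\theta$ by the leaf time if it is not reached. Let $\Gamma$ be the total absolute drift of $\bar y_t$ between $t_0$ and $\theta$. Combine Lemmas 4 and 6 with (8), (11) and the preceding paragraph, and let $C\to\infty$ in Setting II. We obtain
$$\Gamma\to0\text{ in probability},\qquad\limsup\ \mathbb E\{\widehat f(\mathbf x)-\bar y_\theta\}^2=\mathcal O(\delta),$$
where $\mathbf x$ is the probe.

Given the tree, $\bar y_t$ minus its accumulated drift is a martingale. Stop it at $\theta$, or just before the accumulated absolute drift exceeds a fixed $\eta>0$. This gives
$$\big|\mathbb E(\bar y_\theta-\bar y_{t_0}\mid\text{tree})\big|\le\eta+\mathbb P(\Gamma>\eta\mid\text{tree}).$$
Since $\bar y_{t_0}$ tends in probability to the mean of $G$, Step 2 follows by letting $\eta\to0$ and $\delta\to0$.

**Step 3: the estimator.** Let $I_i$ be the sample membership indicator. The model-assisted estimator $\widehat t$ based on one tree satisfies
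$$\widehat t-t_y=\sum_{i\in U}(1-I_i/\pi_i)\{\widehat f(\mathbf x_i)-y_i\}.$$
Given $S$, $D$, the training data and the tree, the terms with $i\notin D$ are independent and bounded. The coefficients $1-I_i/\pi_i$ sum to zero over each stratum. Over $U_h\setminus D$, they therefore sum to $|D\cap U_h|(N^{(h)}/n^{(h)}-1)$. It follows that
$$\frac{\widehat t-t_y}N=\rho\sum_{h=0}^1(W_h-\pi q_h)(\bar f_h-\mu_h+r_h)+o_{\rm p}(1).\tag{12}$$

If $b<b^*(F)$, Steps 1 and 2 give $r_h\to0$ and $\bar f_h\to\mu:=q_0\mu_0+q_1\mu_1$. Since $\sum_hq_h(\mu-\mu_h)=0$, the limit of (12) is
$$\rho\sum_hW_h(\mu-\mu_h)=\rho(q_1-W_1)(\mu_1-\mu_0).$$

If $b>b^*(F)$, Step 1 gives $r_h\to0$, and Result 3.1(ii) gives $|\bar f_h-\mu_h|\le\operatorname{diam}(F_h)+o_{\rm p}(1)$. This covers degenerate $F_h$. When $F_h$ is nondegenerate and $b<b^*(F_h)$, Step 2 gives $\bar f_h\to\mu_h$.

All quantities in (12) are bounded, so these conclusions also hold in mean. Finally, $\widehat t_{rf}$ is the average of $B$ identically distributed one-tree estimators, and the triangle inequality gives both parts of Result 3.2. ∎
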